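\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Uc}{\mathcal{U}_{\mathrm c}}
\newcommand{\ucr}{u_{\mathrm{cr}}}

\title{The Decay-Rate Ceiling of Removal-Only Actuation:
A Proof by Ordering Four Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Culling speeds up the decline of a subcritical age-structured branching
population. Arezki and Zemouche proved that, over the inputs whose peak killing
rate is below a transmission barrier $\Lambda$, the first-moment decay rate has
the unattained supremum $\Lambda+\nu^\star$. Here $\nu^\star\le0$, with equality
exactly when individuals have at most one child. They assume a regular lifetime
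density, a bounded hazard that stays away from zero at large ages, and an
uncontrolled peak killing rate below $\Lambda$. We give a shorter,
self-contained proof of their whole theorem under the same assumptions. The
idea is to admit negative removal rates for the purpose of comparison. One such
input makes the population critical, and another has decay rate $\nu^\star$.
The ceiling, the sign of $\nu^\star$ and the equality case are then read from a
pointwise ordering of four inputs.
\end{abstract}

\noindent\textbf{Keywords:} Age-structured populations, comparison principle,
culling, Euler--Lotka equation, fundamental limitations.

\section{Introduction}

In a subcritical Bellman--Harris population with sufficiently light-tailed
lifetimes, the expected number of individuals decays exponentially, at a rate
that solves the Euler--Lotka equation. Removing individuals at an age-dependent
rate $u\ge0$ raises this decay rate $\lambda_0(u)$. Arezki and
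Zemouche~\cite{az} asked how far it can be raised while keeping a
Foster--Lyapunov certificate, of the kind used in~\cite{agz} to estimate the
Yaglom limit. Under the conditions recalled in Section~\ref{sec:assumptions},
they showed that a certificate forces the peak killing rate
$\|\kappa_u\|_\infty$ below a barrier $\Lambda$. Their main
theorem~\cite[Thm.~2]{az} identifies the supremum of $\lambda_0(u)$ under the
constraint $\|\kappa_u\|_\infty<\Lambda$ as $\Lambda+\nu^\star$, where
$\nu^\star\le0$ solves a second Euler--Lotka equation.

Our proof lets the input take negative values. Write $\mu$ for the natural
hazard, $m<1$ for the offspring mean and $p_0$ for the probability of leaving no
offspring, so that $\kappa_u=p_0\mu+u$. Every bounded $u\ge0$ satisfies
\begin{equation}
-p_0\mu\ \le\ -(1-m)\mu\ \le\ u\ \le\ \|\kappa_u\|_\infty-p_0\mu .
\label{eq:inputs}
\end{equation}
The first input cancels the childless deaths, and its decay rate is
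$\nu^\star$. The second balances deaths against births at every age, so its
decay rate is $0$. The fourth is the first plus a constant. Decay rates respect
the order of inputs, so under the same conditions, and for
$\|\kappa_u\|_\infty\le\Lambda$, we shall obtain
\begin{equation}
\nu^\star\ \le\ 0\ <\ \lambda_0(u)\ \le\ \|\kappa_u\|_\infty+\nu^\star .
\label{eq:outputs}
\end{equation}
This line and its equality cases are the substance of the theorem. The
ordering~\eqref{eq:inputs} also supplies the bracket needed to show that
$\lambda_0(u)$ exists.

The ingredients have three sources. Mathematical demography supplies the
intermediate-value argument for the Euler--Lotka root~\cite[Sec.~6]{ds}, its
monotone response to mortality~\cite{hamilton,caswell}, and its translation
under an age-independent change of mortality~\cite{coale}. In the spine theory
of branching processes, the distinguished line of descent reproduces at rate
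$m\mu$~\cite{hr}; its lifetime density is the only function we integrate.
The closest work is~\cite{az}, which contains the only earlier proof that we
know. From it we keep the use of monotonicity and the maximising family of
inputs. The drift argument of Theorem~\ref{thm:envelope} is that
of~\cite[Thm.~1]{az} and~\cite[Prop.~3.2]{agz}. None of these results is
assumed: everything we need is proved below.

What we add is the comparison with the critical input $-(1-m)\mu$. Together
with one elementary lemma (Lemma~\ref{lem:order}), it proves the theorem
of~\cite{az} in full (Theorem~\ref{thm:sup}). Remark~\ref{rem:saved} lists the
steps of the earlier proof that become unnecessary. The same comparison also
bounds the deficit $|\nu^\star|$ on both sides (Corollary~\ref{cor:deficit}).

\section{Preliminaries and problem formulation}

The model, the notation and the labels of the assumptions follow~\cite{az}.

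\subsection{Plant model}

Lifetimes are independent with law $G$, density $g$ and hazard $\mu=g/\bar G$,
where
\[
\bar G(a):=1-G(a)=\exp\Bigl(-\int_0^a\mu\Bigr).
\]
A natural death produces an independent number $\xi$ of newborns, with law
$(p_n)$ and mean $m$. A bounded measurable input $u\ge0$ removes an individual
of age $a$ at rate $u(a)$, and a removed individual has no offspring. Put
\[
\mu^\ast:=\sup_{a\ge0}\mu(a),\qquad
\mu_\infty:=\liminf_{a\to\infty}\mu(a).
\]
The \emph{transmission barrier} is $\Lambda:=(1-p_0)\mu_\infty$.

Until extinction, the ages present form an element of the space $E$ of non-zero
finite point measures on $\R_+$, which carries the narrow topology. The
population can become extinct only from a state $\delta_a$, and does so at the
\emph{killing rate}
\[
\kappa_u(a):=p_0\mu(a)+u(a),\qquad
\|\kappa_u\|_\infty:=\sup_{a\ge0}\kappa_u(a).
\]
Let $X_u$ be the process in which this last jump is suppressed. Under $X_u$ a
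lone individual can only age or be replaced by $n\ge1$ newborns. Hence, when
$W(a):=V(\delta_a)$ is $C^1$ and $B_V:=\sum_{n\ge1}p_nV(n\delta_0)$ is finite,
the generator at a singleton is
\begin{equation}
\mathcal L_{X_u}V(\delta_a)=W'(a)+\mu(a)\bigl[B_V-(1-p_0)W(a)\bigr].
\label{eq:gen}
\end{equation}

\subsection{Standing assumptions}\label{sec:assumptions}

Four of the six conditions of~\cite{az} enter the theorem.
\begin{itemize}
\item[(H1)] $G$ has a continuous density on $[0,\infty)$ that is positive on
$(0,\infty)$;
\item[(H2)] $m<1$;
\item[(H4)] $0<\mu_\infty\le\mu^\ast<\infty$;
\item[(H5)] $p_0\mu^\ast<\Lambda$.
\end{itemize}
They are in force throughout. Set
\begin{equation}
\sigma:=p_0-(1-m)=\sum_{n\ge2}(n-1)p_n\ \ge0 ,
\label{eq:sigma}
\end{equation}
which vanishes exactly when $\mathbb P(\xi\ge2)=0$. By~\eqref{eq:sigma} and
(H2) we have $p_0>0$, so $\Lambda<\mu_\infty$. By (H5) we have $p_0<1$, so
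$m>0$. By (H4), $\mu$ is positive at all large ages.

\begin{definition}[Admissible certificate~\cite{az}]
\label{def:cert}
Let $V:E\to[0,\infty)$ be a function in the extended domain of
$\mathcal L_{X_u}$ whose sublevel sets are relatively compact. Suppose that
$B_V<\infty$ and that $W$ is $C^1$ and non-decreasing at large ages. A triple
$(V,\lambda_1,C)$ with $\lambda_1>\|\kappa_u\|_\infty$ and $C<\infty$ is an
admissible certificate for $X_u$ if
$\mathcal L_{X_u}V\le-\lambda_1V+C$ on $E$.
\end{definition}

\subsection{Control problem}

Among bounded measurable inputs, consider the classes
\begin{align*}
\Uc&:=\{u\ge0:\ X_u\text{ has an admissible certificate}\},\\
\calU&:=\{u\ge0:\ \|\kappa_u\|_\infty<\Lambda\}.
\end{align*}
The first-moment decay rate $\lambda_0(u)$ is defined by the Euler--Lotka
equation $\Psi_u(\lambda)=1$, where
\begin{equation}
\Psi_u(\lambda):=\int_0^\infty m\mu(a)
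\exp\Bigl(\int_0^a(\lambda-\mu-u)\Bigr)da .
\label{eq:psi}
\end{equation}
The problem is to find the supremum of $\lambda_0$ on $\calU$ and to deduce a
bound on $\Uc$.

Formula~\eqref{eq:psi} defines an element of $(0,\infty]$ for every bounded
measurable $u:\R_+\to\R$. We call such a function a \emph{signed input}, and we
call a real solution of $\Psi_u(\lambda)=1$ a \emph{root} of $u$. Signed inputs
are used only inside~\eqref{eq:psi}; no process is attached to them.

\section{Main results: Ordering of inputs and the decay-rate ceiling}

Two identities are visible in~\eqref{eq:psi}. The integrand depends on
$\lambda$ and $u$ only through $\lambda-u$, so
\begin{equation}
\Psi_{u+c}(\lambda+c)=\Psi_u(\lambda),\qquad c\in\R .
\label{eq:shift}
\end{equation}
Moreover, the \emph{critical input} $\ucr:=-(1-m)\mu$ has root $0$, because
$\int_0^\infty m\mu=\infty$ gives
\begin{equation}
\Psi_{\ucr}(0)=\int_0^\infty m\mu(a)\,e^{-\int_0^a m\mu}\,da=1 .
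\label{eq:critical}
\end{equation}
The following lemma lets us compare any other root with this one.

\begin{lemma}[Ordering of roots]
\label{lem:order}
Let $u\le v$ be signed inputs with roots $x$ and $y$ respectively. Then
$x\le y$, and $x<y$ unless $u=v$ almost everywhere. In particular, a signed
input has at most one root.
\end{lemma}

\begin{proof}
Suppose that $x\ge y$, so that both terms of $f:=(x-y)+(v-u)$ are non-negative.
The integrand of $\Psi_u(x)$ is that of $\Psi_v(y)$ multiplied by
$\exp\int_0^af\ge1$. Both integrals equal $1$. Hence $\int_0^af=0$ for almost
every $a$ with $\mu(a)>0$, and so for arbitrarily large $a$. Thus $f=0$ almost
everywhere, which forces $x=y$ and $u=v$ almost everywhere. Uniqueness follows
by taking $u=v$.
\end{proof}

Certificates enter only through the next statement, which is the inclusion
in~\cite[Thm.~1]{az}. We include its proof for completeness.

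\begin{theorem}[Input constraint]
\label{thm:envelope}
Under the standing assumptions, $\Uc\subseteq\calU$.
\end{theorem}

\begin{proof}
Let $(V,\lambda_1,C)$ be an admissible certificate for $X_u$. No sequence
$\delta_{a_j}$ with $a_j\to\infty$ converges narrowly, so relative compactness
of the sublevel sets gives $W(a)\to\infty$. For large $a$, drop the
non-negative terms $W'$ and $\mu B_V$ from~\eqref{eq:gen} and divide the drift
inequality by $W(a)$:
\[
\lambda_1\le(1-p_0)\mu(a)+C/W(a).
\]
The lower limit as $a\to\infty$ gives
$\|\kappa_u\|_\infty<\lambda_1\le\Lambda$.
\end{proof}

\begin{theorem}[Arezki and Zemouche {\cite[Thm.~2]{az}}]
\label{thm:sup}
Under {\rm(H1), (H2), (H4)} and {\rm(H5)}, each measurable $u\ge0$ with
$\|\kappa_u\|_\infty\le\Lambda$ has exactly one root $\lambda_0(u)$, and this
root lies in $(0,\Lambda]$. In addition, the following hold.
\begin{enumerate}
\item[(i)] Two such inputs with $u_1\le u_2$ satisfy
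$\lambda_0(u_1)\le\lambda_0(u_2)$. The inequality is strict if they differ on a
set of positive Lebesgue measure.
\item[(ii)] The input $u^\star:=\Lambda-p_0\mu$ lies outside $\calU$ and
strictly exceeds each $u\in\calU$ at every age. The supremum of $\lambda_0$ on
$\calU$ equals $\lambda_0(u^\star)$ and is not attained.
\item[(iii)] The equation
\begin{equation}
m\int_0^\infty e^{\nu a}\mu(a)\bar G(a)^{1-p_0}\,da=1
\label{eq:nu}
\end{equation}
has exactly one real solution $\nu^\star$, and
$\lambda_0(u^\star)=\Lambda+\nu^\star$. One has $\nu^\star\le0$, with equality
if and only if $\mathbb P(\xi\ge2)=0$.
\end{enumerate}
Consequently $\lambda_0(u)<\Lambda+\nu^\star\le\Lambda$ for all $u\in\Uc$.
\end{theorem}

\begin{proof}
For $k\in\R$ put $w_k:=k-p_0\mu$, the signed input with constant killing rate
$k$. Let $u\ge0$ satisfy $K:=\|\kappa_u\|_\infty\le\Lambda$. Since
$\ucr-w_0=\sigma\mu\ge0$ and $\ucr\le0$, we have the
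ordering~\eqref{eq:inputs}:
\[
w_0\ \le\ \ucr\ \le\ u\ \le\ w_K .
\]

\emph{Step 1: the four inputs have roots.} As $w_K=w_0+K$, the ordering gives
$\ucr\le u\le\ucr+\Lambda$. Hence, by~\eqref{eq:psi}--\eqref{eq:critical},
\[
\Psi_u(0)\le\Psi_{\ucr}(0)=1=\Psi_{\ucr+\Lambda}(\Lambda)\le\Psi_u(\Lambda).
\]
For $\lambda\le\Lambda$ the integrand of $\Psi_u(\lambda)$ is at most
$m\mu^\ast\exp\int_0^a(\Lambda-\mu)$, which decays exponentially because
$\Lambda<\mu_\infty$. So $\Psi_u$ is finite and continuous on $[0,\Lambda]$,
and $u$ has a root $\lambda_0(u)$ in that interval.

This applies to $u^\star=w_\Lambda$, which is non-negative by (H5). Put
$\nu^\star:=\lambda_0(u^\star)-\Lambda$. By~\eqref{eq:shift}, each $w_k$ has
root $k+\nu^\star$. All these roots are unique by Lemma~\ref{lem:order}. In
particular $\nu^\star$ is the only real solution of~\eqref{eq:nu}, which is the
equation $\Psi_{w_0}(\nu)=1$.

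\emph{Step 2: the roots are ordered.} Part~(i) is a case of
Lemma~\ref{lem:order}. Applied to the four inputs, the lemma
gives~\eqref{eq:outputs}:
\[
\nu^\star\ \le\ 0\ <\ \lambda_0(u)\ \le\ K+\nu^\star .
\]
The middle inequality is strict because $\ucr<0\le u$ at large ages. The first
is an equality exactly when $\ucr-w_0=\sigma\mu$ vanishes almost everywhere,
that is, when $\sigma=0$. By~\eqref{eq:sigma}, this completes~(iii).

If $u\in\calU$ then $K<\Lambda$, so $u\le w_K<u^\star$ and
$\lambda_0(u)<\Lambda+\nu^\star$. The input $w_k$ belongs to $\calU$ exactly
when $p_0\mu^\ast\le k<\Lambda$, a non-empty range by (H5), and its root
$k+\nu^\star$ tends to $\Lambda+\nu^\star$ as $k\uparrow\Lambda$. This
proves~(ii). The bound on $\Uc$ follows from Theorem~\ref{thm:envelope}.
\end{proof}

\begin{remark}[What the critical input replaces]
\label{rem:saved}
The proof in~\cite{az} estimates $\Psi_u(0)$ with the lifetime density $g$. It
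estimates $\Psi_u(\Lambda)$ separately, by integrating the envelope $u^\star$
and passing to a second density, $(1-p_0)\mu\bar G^{1-p_0}$. It then finds the
sign of $\nu^\star$ and the equality case by evaluating
$\Psi_{u^\star}(\Lambda)$ as the mean of the conditioned offspring law
$\xi\mid\xi\ge1$. Here the position of $\ucr$ in~\eqref{eq:inputs} settles all
three points, and the conditioned process is not needed. Likewise,
Lemma~\ref{lem:order} replaces the two strict-monotonicity arguments, in
$\lambda$ and in $u$. Finally, once $w_0$ is allowed as an input, the sharpness
in~(ii) and the formula in~(iii) are the same fact: $w_k$ has root
$k+\nu^\star$.
\end{remark}

The distance from $w_0$ to $\ucr$ controls the size of the deficit as well as
its sign.

\begin{corollary}[Size of the deficit]
\label{cor:deficit}
Under the assumptions of Theorem~\ref{thm:sup},
\[
\sigma\inf_{a\ge0}\mu(a)\ \le\ |\nu^\star|\ \le\ \sigma\mu^\ast .
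\]
\end{corollary}

\begin{proof}
Since $w_0=\ucr-\sigma\mu$,
\[
\ucr-\sigma\mu^\ast\ \le\ w_0\ \le\ \ucr-\sigma\inf\mu .
\]
By~\eqref{eq:shift} and~\eqref{eq:critical}, the outer inputs have roots
$-\sigma\mu^\ast$ and $-\sigma\inf\mu$. Now apply Lemma~\ref{lem:order}.
\end{proof}

For exponential lifetimes the two bounds coincide and $\nu^\star=-\sigma\mu$.
Thus the offspring law alone decides whether the deficit vanishes, while the
size of the deficit also depends on the lifetime law.

\section{Numerical illustration: the foot-and-mouth calibration}

The example of~\cite[Sec.~VI]{az} has Gamma lifetimes and Poisson offspring. We
take from it the values $m=0.8208$ and $p_0=0.4401$ and, in units of d$^{-1}$,
the rates $\mu^\ast=0.25$, $\lambda_0(0)=0.0235$ and $\nu^\star=-0.0351$. For
$u\equiv0$ the peak killing rate is $p_0\mu^\ast=0.1100$,
and~\eqref{eq:outputs} reads, up to rounding,
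\[
-0.035\ \le\ 0\ <\ 0.0235\ \le\ 0.075 .
\]
The last number is the decay rate under $u=p_0(\mu^\ast-\mu)$. This input
roughly triples the first-moment decay rate without raising the peak killing
rate. Corollary~\ref{cor:deficit}, with $\sigma=0.2609$, gives
$|\nu^\star|<0.066$ without any quadrature.

\section{Conclusions and Prospects}

Under (H1), (H2), (H4) and (H5), the ceiling $\Lambda+\nu^\star$ of~\cite{az}
follows from the ordering of four signed inputs, one of which has root $0$ by
inspection.

The scope is that of the original theorem. First, $\lambda_0(u)$ is the
Euler--Lotka root, and we do not identify it with the decay rate of a Yaglom
limit for general $u$. Second, the supremum is taken over $\calU$, so on $\Uc$
it is proved only as an upper bound. Whether $\calU\subseteq\Uc$, as asked
in~\cite{az}, depends on the drift at populations of two or more individuals,
which the present argument does not examine.

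\end{document}
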